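# The Price of Not Being Told: Minimax Rates For Zero-Shot Policy Adaptation From Same-Dynamics Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive methods for dynamics adaptation train without the physical parameters of the simulator. They know only which rollouts share a draw of those parameters. We determine what this weaker supervision costs in finite-horizon tabular MDPs whose dynamics come from an unknown mixture of $M$ contexts, with no separation assumption. Suppose training may use $n$ unlabeled draws, $N$ episodes in total, and at most $k\ge2$ episodes per draw, where $n,k\le N$. The minimax regret against the best history-dependent policy for the mixture is

$$n^{-1/2}+k^{-1}n^{-1/4}+k^{-3/4}N^{-1/4}.$$

The upper bound holds up to a factor polynomial in $M$, the numbers of states and actions, the horizon and $\log N$. Its learner is not computationally efficient. The lower bound holds up to a factor $O(\log^2N)$, given at least two states and actions, once $M$ and the horizon are at least $\log_2N+4$. In this regime, and up to these factors, accuracy $\epsilon$ costs $\epsilon^{-4}$ episodes with positive pairs and $\epsilon^{-5/2}$ with the best common group size. Unequal groups attain the $\epsilon^{-2}$ rate of a learner that is told the context exactly when some draws may receive about $\epsilon^{-2/3}$ episodes.

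## 1. Introduction

A robot that must cope with an unknown payload or worn joints is usually trained in a simulator whose dynamics are redrawn at random. Rapid Motor Adaptation (Kumar et al., 2021) gives the learner the parameters of each draw. Xu et al. (2026) argue that these labels are unnecessary. Their method, Latent Dynamics Geometries (LDG), treats trajectory segments with the same dynamics as contrastive positives and conditions the policy on the resulting code. It often outperforms methods trained with labels.

Their analysis bounds regret in terms of the smoothness of an encoder. It leaves open the statistical question behind their thesis: **how much does a learner lose by not being told the dynamics, and how many same-dynamics rollouts make up for the loss?**

The two extremes are known for mixtures of $M$ MDPs, called latent MDPs. If the context is revealed after each episode, polynomially many episodes suffice, at the usual rate $\epsilon^{-2}$. If each draw yields one unlabeled episode, the number of episodes must be exponential in $M$ (Kwon et al., 2021). The supervision used by LDG lies between these extremes.

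We find the minimax rate across this range, in terms of the number of draws $n$, the number of episodes $N$, and the largest group size $k$ (Theorem 4.1). The table lists its consequences. Upper bounds hide polynomial factors in the problem size and logarithms. Lower bounds require $M$ and the horizon to be at least logarithmic in the budget.

| Supervision | Resource counted | Cost of regret $\epsilon$ |
|---|---|---|
| Context revealed (known) | draws or episodes | $\epsilon^{-2}$ |
| Positive pairs | draws or episodes | $\epsilon^{-4}$ |
| At most $k\ge2$ episodes per draw | draws | $\epsilon^{-2}+k^{-4}\epsilon^{-4}$ |
| At most $k\ge2$ episodes per draw | episodes | $\epsilon^{-2}+k^{-3}\epsilon^{-4}$ |
| Equal groups of the best size | episodes | $\epsilon^{-5/2}$ |

Thus labels can be dropped at no cost in rate, although neither pairs nor equal groups achieve this. The optimal design gives a few episodes to many draws and many episodes to a few. The required group size, $\epsilon^{-2/3}$, is far below the $\epsilon^{-2}$ episodes needed to estimate a single draw to accuracy $\epsilon$.

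The upper bound has three parts. First, positive pairs determine a latent geometry up to rotation, and this controls the error of every policy that the data cover. Second, a probing procedure confines the slow rate of this step to states that a draw reaches with probability about $1/k$. Third, a multilevel allocation learns everything else at the parametric rate. The lower bound hides a combination lock behind just such a rarely reached state.

## 2. Related Work

**Dynamics Adaptation.** We keep the supervision of Xu et al. (2026) and their aim of acting in a fresh draw without further training. We do not analyze their network or optimizer. Their anchor strategy, which collects many trajectories under one parameter setting, suggested that we allow unequal groups. Rimon et al. (2022) bound the number of training tasks needed for Bayes-optimal adaptation when each training MDP is fully known.

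**Latent MDPs.** With one unlabeled episode per draw, Kwon et al. (2021) prove the lower bound $\Omega((SA/M)^M/\epsilon^2)$, and Kwon et al. (2024) prove an upper bound of the form $\mathrm{poly}(S,A)^M$. Published guarantees that are polynomial in $M$ use further structure: labels in hindsight (Kwon et al., 2021; Lee et al., 2023), separated contexts (Brunskill & Li, 2013; Chen et al., 2024), or observations that reveal the hidden state (Liu et al., 2022; Guo et al., 2024). We know of no published matching bounds in the group size. The lock in our lower bound follows Kwon et al. (2021). The gate and the masking context that we add produce the exponents.

**Learning From Grouped Samples.** Identifying a general $M$-component mixture requires groups of size $2M-1$ (Vandermeulen & Scott, 2019). Our learner never identifies the contexts. Tosh et al. (2021) show that contrastive pairs reveal posterior information in topic models. Kong et al. (2020) combine many small tasks with a few larger ones in mixed linear regression.

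**Tools.** We use likelihood confidence sets (Liu et al., 2022), coverability (Xie et al., 2023), a variant of belief coverage (Zhang & Jiang, 2025), and the elliptical potential argument (Abbasi-Yadkori et al., 2011). Our probe builds on reward-free exploration (Jin et al., 2020) and on replaying stored transitions (Kearns et al., 1999; Mandel et al., 2016). The allocation adapts multilevel Monte Carlo (Giles, 2008).

## 3. Preliminaries

States lie in disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, each of size at most $S$, and there are $A$ actions. Let $\mathcal H_t$ be the set of histories $h=(s_1,a_1,\dots,s_t)$. A trajectory $\tau\in\mathcal H_{H+1}$ has a known return $R(\tau)\in[0,1]$. Random rewards can be recorded in the state.

Policies may be randomized and history-dependent. We write $\pi(h)$ for the product of the action probabilities along $h$, and $\pi(h,a)=\pi(h)\pi(a|h)$. Averaging these weights over several policies gives the weights of their mixture. The Euclidean norm is $|\cdot|$, and $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The letter $c$ denotes absolute constants.

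**Definition 3.1.** A *model* $\mathcal M$ consists of weights $w_1,\dots,w_M\ge0$ summing to one and transition kernels $p_\theta(s'|s,a)$, $\theta\in[M]$. A *draw* samples a hidden context $\theta\sim w$. We write $P^\pi$ for the law of one trajectory in a fresh draw and $V^\pi$ for its expected return. The expected return in context $\theta$ is $V_\theta^\pi$.

**Definition 3.2.** A learner with *budget* $(n,N,k)$, where $1\le n,k\le N$, requests at most $n$ independent draws, one after another. It runs at most $k$ episodes in each draw and at most $N$ in total. All its choices, including when to leave a draw, may be adaptive. It never observes $\theta$, nor whether two draws have the same context.

**Definition 3.3.** The *minimax zero-shot regret* is

$$\mathrm{Reg}(n,N,k)=\sup_R\ \inf_{\text{learners}}\ \sup_{\mathcal M}\ \mathbb E\Big[\max_\pi V^\pi-V^{\hat\pi}\Big],$$

where $\hat\pi$ is the learner's output. The comparator is the best policy that adapts within one episode.

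**Definition 3.4.** The *latent code* of $h\in\mathcal H_t$ is the vector $x_h\in\mathbb R^M$ with

$$x_h(\theta)=\sqrt{w_\theta}\prod_{i<t}p_\theta(s_{i+1}|s_i,a_i).$$

The law of one history, and the law of two histories from the same draw, are

$$P^\pi(h)=\pi(h)\langle\sqrt w,x_h\rangle,\qquad Q^{\pi,\tilde\pi}(h,g)=\pi(h)\tilde\pi(g)\langle x_h,x_g\rangle .$$

We call the kernel $\langle x_h,x_g\rangle$ the *latent geometry*. The ratio $Q^{\pi,\tilde\pi}/(P^\pi\otimes P^{\tilde\pi})$ is the same-versus-different likelihood ratio that contrastive learning estimates.

**Definition 3.5.** Let $d_\theta^\pi(s,a)$ be the probability of visiting $(s,a)$ in context $\theta$. A model is *$C$-coverable* if $\sum_{s\in\mathcal S_t,a}\max_\pi d^\pi_\theta(s,a)\le C$ for all $\theta$ and all $t\le H$. Every model is $SA$-coverable.

## 4. Methods

### 4.1 Performance Gap Without Dynamics Labels

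Define

$$\Psi(n,N,k)=n^{-1/2}+k^{-1}n^{-1/4}+k^{-3/4}N^{-1/4}.$$

**Theorem 4.1 (Minimax Zero-Shot Regret).** *Let $N\ge2$.*

*(a) For $k\ge2$, there is a learner with budget $(n,N,k)$ that does not use $R$ and outputs a model $\widehat{\mathcal M}$ with*

$$\mathbb E\sup_\pi \mathrm{TV}(\widehat P^\pi,P^\pi)\le c\,(MSAH\log_2N)^c\,\Psi(n,N,k).$$

*Planning in $\widehat{\mathcal M}$ gives at most twice this expected regret.*

*(b) If $S,A\ge2$ and $\min(M,H)\ge\log_2N+4$, then*

$$\mathrm{Reg}(n,N,k)\ge\frac{\Psi(n,N,k)}{c\log_2^2N}\quad(k\ge2),\qquad \mathrm{Reg}(n,N,1)\ge\frac1{c\log_2^2N}.$$

The proofs are in Appendices A.5 and A.6. The hard instances have size $O(\log N)$. Hence no bound with polynomial dependence on the problem size can improve $\Psi$ by a power of $N$. The term $n^{-1/2}$ is necessary even when contexts are revealed, so the other two terms are the price of not being told.

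**Corollary 4.2.** *Under the conditions of Theorem 4.1(b), for $k\ge2$ and up to the factors in that theorem:*

1. *With only episodes limited ($n=N$), the regret is $N^{-1/2}+k^{-3/4}N^{-1/4}$. It reaches $N^{-1/2}$ at $k\asymp N^{1/3}$.*
2. *With only draws limited ($N=nk$), the regret is $n^{-1/2}+k^{-1}n^{-1/4}$. It reaches $n^{-1/2}$ at $k\asymp n^{1/4}$.*
3. *If every draw receives the same number of episodes, the best regret from $N$ episodes is $N^{-2/5}$, attained at $k\asymp N^{1/5}$.*

The first two statements are substitutions. For the third, put $n=\lfloor N/k\rfloor$ and minimize $(k/N)^{1/2}+k^{-3/4}N^{-1/4}$.

To see where the exponents come from, suppose some contexts reach a state with probability $\epsilon\ll1/k$. Beyond it lies a lock about which one visit reveals almost nothing. Two visits in one draw are informative, and they occur with probability about $(k\epsilon)^2$. Now add a context that reaches the same state with probability about $1/k$ and then behaves randomly. It produces double visits with constant probability. Detecting a signal of size $(k\epsilon)^2$ against this background takes $(k\epsilon)^{-4}$ draws.

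### 4.2 Latent Geometry From Positive Pairs

Fix a true model. For a state–action pair $(s,a)$, define

$$\kappa(s,a)=\sum_\theta\sqrt{w_\theta}\max_\pi d_\theta^\pi(s,a),\qquad 
\Sigma^\pi(s,a)=\sum_{h\text{ ending in }s}\pi(h,a)\frac{x_hx_h^\top}{|x_h|}.$$

Terms with $x_h=0$ or $\kappa(s,a)=0$ are omitted throughout. For $\lambda>0$, we measure how well a behavior policy $q$ covers the codes reached by $\pi$ through

$$\Gamma_\lambda(\pi|q)=\sum_{s,a}\kappa(s,a)\operatorname{tr}\Big[\big(\lambda\kappa(s,a)I+\Sigma^q(s,a)\big)^{-1}\Sigma^\pi(s,a)\Big],$$

where the sum runs over layers $1,\dots,H$.

**Theorem 4.3 (Geometry Controls Transfer).** *Let the true model be $C$-coverable, and let primes denote any other model with $M$ contexts. Put $\eta=\mathrm{Hel}(Q^{q,q},Q'^{\,q,q})$. For every policy $\pi$ and every $\lambda>0$,*

$$\|P^\pi-P'^{\,\pi}\|_1\le2M\sqrt\eta+\sqrt{34HM^{3/2}\,\Gamma_\lambda(\pi|q)\,(\lambda C+\eta)}.$$

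The proof is in Appendix A.2. Two models that agree on pairs have nearly the same geometry, so a rotation aligns their codes. Transitions act linearly on codes. The alignment therefore extends from the observed histories to any history whose code they cover, even if that history never occurs under $q$.

The following procedure collects the required coverage.

> **Algorithm 1 (Round-Robin Pairing).** Input: a finite model class $\mathcal F$, a number of rounds $K$, and $\delta\in(0,1/2]$. Set $\beta=\log(2|\mathcal F|/\delta)$ and $\mathcal F_1=\mathcal F$. For $i=1,\dots,K$:
>
> 1. Choose $\pi_i$ to maximize the largest total variation distance between the trajectory laws of two members of $\mathcal F_i$.
> 2. For each $(j,l)$ with $\max(j,l)=i$, take a fresh draw and run $\pi_j$ and $\pi_l$ once each.
> 3. Let $\mathcal F_{i+1}$ contain the members of $\mathcal F_i$ whose log-likelihood on all pairs so far is within $\beta$ of the maximum over $\mathcal F$.

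**Theorem 4.4.** *Let $\mathcal F$ consist of models with $M$ contexts and contain the true model, which is $C$-coverable. Algorithm 1 uses $K^2$ draws. With probability at least $1-\delta$, the set $\mathcal F_{K+1}$ contains the true model, and each of its members satisfies*

$$\sup_\pi\mathrm{TV}(P'^{\,\pi},P^\pi)\le cH\sqrt{\frac{M^3C(C+\sqrt\beta)\log(1+K)}{K}}.$$

The proof is in Appendix A.3. The error decays as the inverse fourth root of the number of draws. It does not depend on the number of states, which is essential below.

### 4.3 From Pairs To Groups

We next use many episodes in one draw to shrink the part of the problem left to Theorem 4.4. For sufficiently large absolute constants $c_1,c_2$, put

$$\iota=c_1\log(SAHN),\qquad Z=\lceil c_2S^3AH^5\iota^3\rceil,\qquad L=4SHZ.$$

**Lemma 4.5 (Probe).** *For each integer $m\ge1$ with $64Zm\le N$, there is a procedure $\mathrm{Probe}(m)$ that runs at most $64Zm$ episodes in one context. It begins with a prelude that depends on neither $\pi$ nor $R$. The prelude produces a record $X$ in a finite set, and then either stops or hands over control in the middle of an episode.*

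*For every $\pi$ and $R$, there are a function $Y_m(X)\in[0,1]$ and a randomized rule for finishing that episode and assigning it a score $Y_m'\in[0,1]$. These do not depend on the context, and in every context $\theta$,*

$$\Big|V_\theta^\pi-\mathbb E_\theta Y_m-\frac Lm\,\mathbb E_\theta Y_m'\Big|\le\frac1N,\qquad \mathbb E_\theta(Y_m-V_\theta^\pi)^2\le\frac{2SH}m.\tag{1}$$

The proof is in Appendix A.4. The term $Y_m$ simulates $\pi$ from stored transitions on frequently visited states. The term $Y'_m$ accounts for the remaining states. It is the only part that needs new interaction for a new policy, and its weight is $L/m$.

> **Algorithm 2 (Multilevel Pairing).** Input: a finite class $\mathcal F$ and a budget $(n,N,k)$. If $k<128Z$, run Algorithm 1 with as many rounds as the budget allows. Otherwise let $J$ be the largest integer with $128Z\,2^J\le k$, and put
>
> $$n_j=\Big\lfloor\frac{\min\{n,\ N/(128Z\,2^j)\}}{J+2}\Big\rfloor,\qquad j=0,\dots,J.$$
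>
> 1. For each $j$, take $n_j$ draws. In each, record the prelude of $\mathrm{Probe}(2^j)$ and, if $j\ge1$, an independent prelude of $\mathrm{Probe}(2^{j-1})$. Keep the models whose log-likelihood on this batch is within $\beta$ of the maximum.
> 2. Treat an entire run of $\mathrm{Probe}(2^J)$ as one episode of a new model, and run Algorithm 1 on it with $K=\lfloor\sqrt{n_J}\rfloor$.
>
> Output any model that survives every batch, or an arbitrary model if none does.

Each of the $J+2$ batches uses at most a $1/(J+2)$ share of the draws and of the episodes. No draw receives more than $k$ episodes.

## 5. Conclusion

For tabular mixtures, knowing which rollouts share their dynamics can replace dynamics labels, and Theorem 4.1 gives the exchange rate. It shows in particular that the usual design, with equally many rollouts in every draw, is suboptimal in the worst case.

The result has limits. It concerns finitely many contexts and regret averaged over the training mixture. We have not optimized the polynomial factors. The lower bound needs $M,H\gtrsim\log N$, and it does not exclude faster rates with constants exponential in $M$. The algorithms search a model class, and even exact planning in a known latent MDP is PSPACE-hard (Steimle et al., 2021). We report no experiments, and whether multilevel allocation helps neural contrastive encoders remains open.

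## Appendix A. Proof of Lemmas And Theorems

### A.1 Standard Tools

We use two published results.

**Powers–Størmer inequality (1970).** For positive semidefinite matrices $G,G'$, we have $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

**Reward-free exploration (Jin et al., 2020, Theorem 3.3).** Let $p,\delta_0\in(0,1)$ and $N_0\ge cS^2AH^4\log^3(SAH/(p\delta_0))/\delta_0$. There is an algorithm that runs at most $SHN_0$ episodes in an unknown MDP and returns a mixture of policies $\mu$. With probability at least $1-p$, every state $s$ with $\max_\pi d^\pi(s)\ge\delta_0$ satisfies $d^\pi(s,a)\le2SAH\,d^\mu(s,a)$ for all $a,\pi$. In particular, for all $(s,a)$,

$$\max_\pi d^\pi(s)\le2SAH\,d^\mu(s,a)+\delta_0.\tag{2}$$

History-dependent policies do not increase this maximum in a fixed MDP.

**Lemma A.1 (Likelihood Sets).** *Let a finite class $\mathcal F$ contain the true model, and put $\beta=\log(2|\mathcal F|/\delta)$. Observations come from adaptively chosen experiments. The $l$-th has conditional law $P_l$ under the truth and $P_l'$ under a candidate. With probability at least $1-\delta$, the following hold at every time $i$. The true log-likelihood is within $\beta$ of the maximum. Every candidate within $\beta$ of the maximum satisfies $\sum_{l\le i}\mathrm{Hel}^2(P_l,P_l')\le3\beta$.*

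*Proof.* Let $\ell_i$ be a candidate's log-likelihood ratio against the truth, and let $E_i=\sum_{l\le i}\mathrm{Hel}^2(P_l,P_l')$. The processes $e^{\ell_i}$ and $e^{(\ell_i+E_i)/2}$ are nonnegative supermartingales, the second because $\sum\sqrt{P_lP_l'}=1-\mathrm{Hel}^2/2$. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $\ell_i\le\beta$ and $\ell_i+E_i\le2\beta$ for all candidates and times. A candidate within $\beta$ of the maximum has $\ell_i\ge-\beta$. ∎

### A.2 Transfer Through Latent Geometry

For every policy $\pi$ and layer $t$,

$$\sum_{h\in\mathcal H_t}\pi(h)x_h=\sqrt w,\qquad\sum_{h\in\mathcal H_t}\pi(h)|x_h|\le\sum_\theta\sqrt{w_\theta}\le\sqrt M.\tag{3}$$

Similarly,

$$\operatorname{tr}\Sigma^\pi(s,a)=\sum_{h\text{ ending in }s}\pi(h,a)|x_h|\le\kappa(s,a),\qquad\sum_{s,a}\kappa(s,a)\le H\sqrt M\,C.\tag{4}$$

**Lemma A.2 (Alignment).** *There are orthogonal matrices $U_1,\dots,U_{H+1}$ with the following property. For $h\in\mathcal H_t$, put $r_h=U_tx_h-x_h'$ and $\xi_h=|r_h|^2/(|x_h|+|x_h'|)$, with $0/0=0$. Then $r_{s_1}=0$, and for every $t$,*

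$$\sum_{h\in\mathcal H_t}q(h)\xi_h\le\sqrt{2M}\,\eta.$$

*Proof.* For $t=1$, rotate the unit vector $\sqrt w$ to $\sqrt{w'}$. For $t>1$, let $\nu(h)=q(h)(|x_h|+|x_h'|)$ and discard histories with $\nu(h)=0$. Let $W$ and $W'$ have columns $q(h)x_h/\sqrt{\nu(h)}$ and $q(h)x'_h/\sqrt{\nu(h)}$. Put $G=W^\top W$ and $G'=W'^\top W'$.

Write $Q,Q'$ for the pair laws under $(q,q)$, restricted to $\mathcal H_t\times\mathcal H_t$. Then $G(h,g)=Q(h,g)/\sqrt{\nu(h)\nu(g)}$, and likewise for $G'$. Two applications of Cauchy–Schwarz give

$$\big(\sqrt Q+\sqrt{Q'}\big)^2(h,g)\le q(h)q(g)\Big(\sqrt{|x_h||x_g|}+\sqrt{|x'_h||x'_g|}\Big)^2\le\nu(h)\nu(g).$$

Therefore $\|G-G'\|_F\le\mathrm{Hel}(Q,Q')\le\eta$, since marginalization does not increase Hellinger distance. The rank of $G-G'$ is at most $2M$, so $\|G-G'\|_*\le\sqrt{2M}\eta$.

Polar decomposition gives $\|WW'^\top\|_*=\|G^{1/2}G'^{1/2}\|_*\ge\operatorname{tr}(G^{1/2}G'^{1/2})$. Hence

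$$\min_{U\text{ orthogonal}}\|UW-W'\|_F^2=\operatorname{tr}G+\operatorname{tr}G'-2\|WW'^\top\|_*\le\|G^{1/2}-G'^{1/2}\|_F^2\le\sqrt{2M}\,\eta.$$

At the minimizer $U_t$, the left side equals $\sum_hq(h)\xi_h$. ∎

Let $T_{sas'}$ be the diagonal matrix with entries $p_\theta(s'|s,a)$, so that $x_{has'}=T_{sas'}x_h$ when $h$ ends in $s$. Define the seminorm $\|v\|'=\sum_\theta\sqrt{w'_\theta}\,|v_\theta|$. It satisfies

$$\|v\|'\le|v|,\qquad\sum_{s'}\|T'_{sas'}v\|'=\|v\|',\qquad\sum_{s'}|T_{sas'}v|\le\sqrt M|v|.\tag{5}$$

For $s\in\mathcal S_t$, define the *defect*

$$D_{s,a}(v)=\sum_{s'}\big\|(U_{t+1}T_{sas'}-T'_{sas'}U_t)v\big\|'.$$

This is a seminorm in $v$, and (5) gives $D_{s,a}(v)\le2\sqrt M|v|$. The definitions also give

$$r_{has'}=(U_{t+1}T_{sas'}-T'_{sas'}U_t)x_h+T'_{sas'}r_h.\tag{6}$$

Below, $s$ is always the last state of $h$.

**Lemma A.3 (Defect On Observed Histories).** *For each $t\le H$,*

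$$\sum_{h\in\mathcal H_t,\,a}q(h,a)\frac{D_{s,a}(x_h)^2}{|x_h|}\le34M^{3/2}\eta.$$

*Proof.* We show that

$$\frac{D_{s,a}(x_h)^2}{|x_h|}\le12M\Big(\xi_h+\sum_{s'}\xi_{has'}\Big).\tag{7}$$

If $|x_h'|>2|x_h|$, then $\xi_h\ge(|x_h'|-|x_h|)^2/(|x_h|+|x_h'|)\ge|x_h|/3$. The left side of (7) is at most $4M|x_h|$, so (7) holds.

Otherwise $|x_h|+|x_h'|\le3|x_h|$. By (5) and (6), $D_{s,a}(x_h)\le|r_h|+\sum_{s'}|r_{has'}|$. Cauchy–Schwarz and the last inequality in (5), applied to both models, give

$$D_{s,a}(x_h)^2\le(1+\sqrt M)(|x_h|+|x'_h|)\Big(\xi_h+\sum_{s'}\xi_{has'}\Big),$$

which again implies (7).

Sum (7) with weights $q(h,a)$ and apply Lemma A.2 at layers $t$ and $t+1$. The resulting constant is $24\sqrt2<34$. ∎

*Proof of Theorem 4.3.*

**1. Propagating the residual.** By (5) and (6),

$$\sum_{h\in\mathcal H_{t+1}}\pi(h)\|r_h\|'\le\sum_{h\in\mathcal H_t}\pi(h)\|r_h\|'+\sum_{h\in\mathcal H_t,a}\pi(h,a)D_{s,a}(x_h).$$

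Since $r_{s_1}=0$, we obtain $\sum_\tau\pi(\tau)\|r_\tau\|'\le\mathcal D$, where $\mathcal D=\sum_{t\le H}\sum_{h\in\mathcal H_t,a}\pi(h,a)D_{s,a}(x_h)$.

**2. Reading off probabilities.** Write $U=U_{H+1}$. By (3), $U\sqrt w-\sqrt{w'}=\sum_\tau q(\tau)r_\tau$. Cauchy–Schwarz, (3) and Lemma A.2 bound its norm by $(2\sqrt M\cdot\sqrt{2M}\eta)^{1/2}\le\sqrt{3M\eta}$. Moreover,

$$\big|\langle\sqrt w,x_\tau\rangle-\langle\sqrt{w'},x'_\tau\rangle\big|\le\|r_\tau\|'+\big|U\sqrt w-\sqrt{w'}\big|\,|x_\tau|.$$

Summing with weights $\pi(\tau)$ gives $\|P^\pi-P'^{\,\pi}\|_1\le\mathcal D+2M\sqrt\eta$.

**3. Changing the policy.** Fix $(s,a)$, and let $h$ range over histories ending in $s$. Put

$$\Lambda=\lambda\kappa I+\Sigma^q,\qquad E=\sum_hq(h,a)\frac{D_{s,a}(x_h)^2}{|x_h|}.$$

For any $v$, with $u=\Lambda^{-1}v$,

$$v=\lambda\kappa u+\sum_hq(h,a)\frac{\langle x_h,u\rangle}{|x_h|}\,x_h .$$

The triangle inequality and Cauchy–Schwarz give

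$$D_{s,a}(v)\le(4M\lambda\kappa+E)^{1/2}(v^\top\Lambda^{-1}v)^{1/2}.$$

Take $v=x_h$, sum with weights $\pi(h,a)$, and use Cauchy–Schwarz and (4):

$$\sum_h\pi(h,a)D_{s,a}(x_h)\le(4M\lambda\kappa+E)^{1/2}\big(\kappa\operatorname{tr}(\Lambda^{-1}\Sigma^\pi)\big)^{1/2}.$$

Summing over $(s,a)$, and using Cauchy–Schwarz, (4) and Lemma A.3, yields

$$\mathcal D^2\le\big(4HM^{3/2}\lambda C+34HM^{3/2}\eta\big)\,\Gamma_\lambda(\pi|q).\qquad∎$$

### A.3 Analysis Of Round-Robin Pairing

*Proof of Theorem 4.4.* Work on the event of Lemma A.1. Every $\mathcal F_i$ then contains the truth.

Let $q_i$ be the uniform mixture of $\pi_1,\dots,\pi_i$. The law $Q^{q_i,q_i}$ is the average of the $i^2$ laws $Q^{\pi_j,\pi_l}$ with $j,l\le i$. Each of these has been sampled once. By joint convexity of squared Hellinger distance, every member of $\mathcal F_{i+1}$ satisfies

$$\mathrm{Hel}(Q^{q_i,q_i},Q'^{\,q_i,q_i})\le\sqrt{3\beta}/i.$$

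Define

$$\Lambda_i(s,a)=\kappa(s,a)I+\sum_{j\le i}\Sigma^{\pi_j}(s,a),\qquad\Gamma_i=\sum_{s,a}\kappa\operatorname{tr}\big(\Lambda_i^{-1}\Sigma^{\pi_{i+1}}\big).$$

Then $\Gamma_{1/i}(\pi_{i+1}|q_i)=i\,\Gamma_i$. Let $\Delta_i$ be the largest total variation distance between two members of $\mathcal F_i$ under any policy. The policy $\pi_i$ attains it. The triangle inequality and Theorem 4.3 with $\lambda=1/i$ give

$$\Delta_{i+1}\le\frac{2M(3\beta)^{1/4}}{\sqrt i}+\sqrt{34HM^{3/2}\big(C+\sqrt{3\beta}\big)\Gamma_i}.\tag{8}$$

By (4), $\operatorname{tr}(\Lambda_i^{-1}\Sigma^{\pi_{i+1}})\le1$. A positive semidefinite matrix $B$ of trace at most one satisfies $\operatorname{tr}B\le2\log\det(I+B)$. Hence

$$\sum_{i<K}\operatorname{tr}(\Lambda_i^{-1}\Sigma^{\pi_{i+1}})\le2\log\frac{\det\Lambda_K}{\det(\kappa I)}\le2M\log(1+K).$$

With (4), this gives $\sum_{i<K}\Gamma_i\le2HM^{3/2}C\log(1+K)$.

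The sets $\mathcal F_i$ are nested, so $K\Delta_{K+1}\le1+\sum_{i=1}^{K-1}\Delta_{i+1}$. Summing (8) and applying Cauchy–Schwarz proves the claim. ∎

### A.4 Construction Of The Probe

*Proof of Lemma 4.5.* Fix a context and put $b=16Zm$. The prelude has four phases, each of at most $b$ episodes.

- **Phase 0.** Run reward-free exploration with $N_0=\lfloor b/(SH)\rfloor$, $p=e^{-\iota}$ and $\delta_0=Z/b$. The choice of $c_1,c_2$ makes these parameters admissible. Call the output $\mu$.
- **Phase 1.** Run $b$ episodes of $\mu$. Call a nonterminal state *rare* if some action was taken there fewer than $\iota$ times. All other states, including terminal ones, are *frequent*.
- **Phase 2.** Run $b$ episodes of $\mu$. For each $(s,a)$, store the observed successors in order.
- **Phase 3.** Sample $I$ uniformly from $\{1,\dots,L\}$ and run up to $b$ episodes of $\mu$. An *exit* is a transition from a frequent state to a rare one. Hand over control immediately after the $I$-th exit, or stop if there is none.

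The record $X$ consists of $I$ and all transitions of the prelude.

**1. The estimators.** Given $X$ and an independent seed, simulate $m$ episodes of $\pi$. The $j$-th simulated visit to $(s,a)$ uses the $j$-th successor stored for it in Phase 2. Abandon a simulated episode when it enters a rare state. Let $\widetilde Y$ be the average return, counting abandoned episodes as zero. Let $Y_m(X)$ be the expectation of $\widetilde Y$ over the seed. Write $h_{s,a,j}$ for the simulated history at the $j$-th visit to $(s,a)$.

Suppose the hand-over occurs on the $j$-th Phase 3 visit to $(s,a)$, with successor $s'$. If $h_{s,a,j}$ exists, finish the real episode by running $\pi$ as though its history were $(h_{s,a,j},a,s')$. Let $Y'_m$ be the return of the concatenated trajectory. In all other cases put $Y'_m=0$. If $s_1$ is rare, or the simulation exhausts a stored list, put $\widetilde Y=Y_m'=0$.

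**2. Frequent and rare states.** Write $\lambda_{s,a}=b\,d^\mu(s,a)$. By Chernoff bounds, outside an event of probability $O(SAHe^{-\iota/6})$, inequality (2) holds together with the following:

- every frequent nonterminal $s$ has $\lambda_{s,a}\ge\iota/2$ for all $a$;
- every rare $s$ has $\lambda_{s,a}\le2\iota$ for some $a$.

Since $Z\ge4SAH\iota$, inequality (2) then gives

$$\max_\pi d^\pi(s)\le2Z/b=1/(8m)\quad\text{for every rare }s.\tag{9}$$

In particular, $s_1$ is frequent. Condition on such an outcome of Phases 0 and 1.

**3. An ideal experiment.** For each $(s,a)$, generate two independent infinite lists of independent samples from $p_\theta(\cdot|s,a)$. Phase 2 reads the first lists in order. Phase 3 reads the second lists in order, and for the analysis we let it run for all $b$ episodes without interruption. The real Phase 3 is an initial segment of this run. The real continuation uses fresh randomness.

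Run the simulation on the infinite first lists, and call its average return $Y^\circ$. Its episodes are independent episodes of $\pi$, stopped at the first rare state. Thus

$$\mathbb EY^\circ=\mathbb E_\theta^\pi\big[R\,\mathbf 1\{\text{no rare state is visited}\}\big].$$

Let $\sigma_{s,a,j}$ be the $j$-th entry of the second list for $(s,a)$. Let $V^\pi_\theta(h)$ be the expected return of $\pi$ when continued from $h$. Define

$$B=\sum_{\text{simulated visits }(s,a,j)}\mathbf 1\{\sigma_{s,a,j}\text{ is rare}\}\,V_\theta^\pi(h_{s,a,j},a,\sigma_{s,a,j}).$$

The second lists are independent of the simulation. Decomposing a trajectory at its first rare state therefore gives

$$\mathbb EB/m=\mathbb E_\theta^\pi\big[R\,\mathbf 1\{\text{a rare state is visited}\}\big].$$

Consequently,

$$V_\theta^\pi=\mathbb EY^\circ+\mathbb EB/m,\qquad0\le B/m\le H.\tag{10}$$

**4. Comparison with the real experiment.** By (2), the expected number of ideal simulated visits to a frequent pair $(s,a)$ is at most

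$$m\,\frac{2SAH\lambda_{s,a}+Z}{b}\le\frac{\lambda_{s,a}+1}{16}\le\frac{\lambda_{s,a}}8.$$

All the counts below are binomial. By Chernoff bounds and (9), outside an event of probability $O(SAHe^{-\iota/48})$:

- the simulation visits each frequent pair at most $\lambda_{s,a}/4$ times;
- Phase 2 and the uninterrupted Phase 3 each visit it at least $\lambda_{s,a}/2$ times;
- the uninterrupted Phase 3 visits each rare state at most $4Z$ times, and so has at most $L$ exits.

On this event $\widetilde Y=Y^\circ$. Also, every nonzero term of $B$ corresponds to a distinct exit of Phase 3, and $I$ selects each exit with probability $1/L$. Averaging $LY_m'$ over $I$ and the continuation therefore gives exactly $B$.

Let $p_0=O(SAHe^{-\iota/48})$ be the total probability of the exceptional events in Steps 2 and 4. By (10), the bias in (1) is at most $(1+L+H)p_0$. This is at most $1/N$ when $c_1$ is large enough.

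Finally, given Phases 0 and 1, the variance of $Y^\circ$ is at most $1/(4m)$. By (9), its mean is within $\min\{1,SH/(8m)\}$ of $V_\theta^\pi$. Jensen's inequality gives

$$\mathbb E(Y_m-V_\theta^\pi)^2\le\mathbb E(\widetilde Y-V_\theta^\pi)^2\le\frac1{4m}+\frac{SH}{8m}+p_0\le\frac{2SH}m.\qquad∎$$

### A.5 Upper Bound On Zero-Shot Regret

*Proof of Theorem 4.1(a).* In this proof, $\lesssim$ hides factors $c(MSAH\log_2N)^c$.

**1. A finite class.** Divide the cube of weights and transition probabilities into cells of side $\zeta=1/(N^2(M+SH))$. Form $\mathcal F$ by choosing one model from each cell that contains one. Then $\log|\mathcal F|\lesssim1$.

Replacing the truth by the model in its cell changes the law of the entire interaction by at most $nM\zeta+NHS\zeta\le1/N$ in total variation. It changes each $P^\pi$ by at most the same amount. Since $1/N\le\Psi$, we may assume that the truth lies in $\mathcal F$. Take $\delta=1/N$ in every batch, so that $\beta\lesssim1$.

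**2. Small groups.** If $k<128Z$, Theorem 4.4 with $C=SA$ and $K=\lfloor\sqrt{\min(n,N/2)}\rfloor$ gives error $\lesssim n^{-1/4}\lesssim k^{-1}n^{-1/4}$. Assume from now on that $k\ge128Z$.

**3. Decomposition.** Fix $\pi$ and $R$. Put $f_0=Y_1$ and $f_j=Y_{2^j}-Y_{2^{j-1}}$ for $j\ge1$. Each $f_j$ is a function of the record of one draw in batch $j$. By (1), every model satisfies

$$\Big|V^\pi-\sum_{j=0}^J\mathbb Ef_j-\frac L{2^J}\,\mathbb EY'_{2^J}\Big|\le\frac1N.\tag{11}$$

The two preludes in $f_j$ share a context, so $V_\theta^\pi$ cancels in their difference. The second bound in (1) then gives $\mathbb Ef_j^2\le12SH\,2^{-j}$ in every model. This also holds for $j=0$.

**4. The prelude batches.** Let $P_j,\widehat P_j$ be the laws of a record in batch $j$ under the truth and the output. On the event of Lemma A.1,

$$\mathrm{Hel}^2(P_j,\widehat P_j)\le\frac{6\beta}{n_j+1}.$$

This bound is trivially true when $n_j=0$. Cauchy–Schwarz gives

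$$|\mathbb Ef_j-\widehat{\mathbb E}f_j|\le\mathrm{Hel}(P_j,\widehat P_j)\big(2\mathbb Ef_j^2+2\widehat{\mathbb E}f_j^2\big)^{1/2}\lesssim\big(2^j(n_j+1)\big)^{-1/2}\lesssim n^{-1/2}.\tag{12}$$

The last step uses the definition of $n_j$, together with $n\le N$ and $J\le\log_2N$.

**5. The paired batch.** A run of $\mathrm{Probe}(2^J)$ is an episode in the following derived model.

- From a dummy initial state, context $\theta$ moves to the state $X$ with the law of the prelude in that context.
- From $X$, it moves deterministically to the hand-over state, or to an absorbing state if there was no hand-over.
- It then follows $p_\theta$, and enters the absorbing state after the real episode ends.

Actions have no effect in the first two steps. Indexing states by derived time makes this a layered model with the same $M$ weights and horizon $H+1$.

The layer containing $X$ is large, but the law of $X$ does not depend on the policy. This layer therefore contributes only $A$ to the sum in Definition 3.5. Every other layer has at most $S(H+1)+1$ states. The derived model is thus $3SAH$-coverable, and each member of $\mathcal F$ determines one such model.

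Two probes fit in one draw and are independent given its context, so Theorem 4.4 applies. Under every derived policy, the truth and the output differ in total variation by $\lesssim(n_J+1)^{-1/4}$. This too is trivially true when $n_J=0$.

For a fixed simulation seed, the continuation rule of Lemma 4.5 is a derived policy, and $Y'_{2^J}$ is a $[0,1]$-valued function of the derived trajectory. Average over the seed. Since $2^J>k/(256Z)$ and $n_J+1\ge\min(n,N/k)/(J+2)$,

$$\frac L{2^J}\big|\mathbb EY'_{2^J}-\widehat{\mathbb E}Y'_{2^J}\big|\lesssim\frac{\min(n,N/k)^{-1/4}}k\le k^{-1}n^{-1/4}+k^{-3/4}N^{-1/4}.\tag{13}$$

**6. Conclusion.** With probability at least $1-(J+2)/N$, the truth survives every batch and all the confidence bounds hold. This event does not depend on $\pi$ or $R$. On it, (11)–(13) give $|V^\pi-\widehat V^\pi|\lesssim\Psi$ for all $\pi$ and $R$ simultaneously. The supremum over $R$ is the total variation distance. The complementary event contributes at most $(J+2)/N\lesssim\Psi$ to the expectation. ∎

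### A.6 Lower Bound On Zero-Shot Regret

*Proof of Theorem 4.1(b).* We use two states per layer, *alive* and *dead*. The dead state is absorbing, and the return is one exactly when the final state is alive. Unused steps leave the state unchanged, and unused contexts have weight zero.

**1. The term $n^{-1/2}$.** Take two contexts with weights $(1\pm\rho)/2$, where $\rho=1/(4\sqrt n)$. In context $i\in\{1,2\}$, only action $i$ survives the first step. Choosing the less likely context's action costs $\rho$.

Even if all contexts are revealed, the KL divergence between the two assignments of weights over $n$ draws is $n\rho\log\frac{1+\rho}{1-\rho}\le1/6$. By Pinsker's inequality, their total variation distance is below $1/3$. The expected regret is therefore at least $\rho/3$ under one of them.

**2. A masked lock.** Put

$$T=\lceil\log_2N\rceil+1,\qquad g=\frac1{2k},\qquad\gamma=\frac{\alpha g}{T+2},$$

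where $\alpha\in(0,1/4]$ is chosen below. An episode consists of a gate, followed by steps $1,\dots,T+1$. For a secret action sequence $u\in[A]^T$, define a model with $T+2$ contexts.

The *background* context has weight $1/2$ and passes the gate alive with probability $g$. It then dies at step $t$ with conditional probability $1/(T+3-t)$, whatever the actions. After the gate, its $T+2$ outcomes (death at one of $T+1$ steps, or survival) are equally likely.

The *lock* contexts $j=0,\dots,T$ each have weight $1/(2(T+1))$ and pass the gate with probability $\gamma$. At step $t\le T$:

- contexts $j>t$ survive;
- context $t$ survives exactly when $a_t\ne u_t$;
- contexts $j<t$ survive exactly when $a_t=u_t$.

At step $T+1$, only context $0$ survives. The assumption on $\min(M,H)$ leaves room for this model.

By induction, exactly one lock context with index below $t$ is alive before step $t\le T$. Either it or context $t$ dies at that step, and not both. The context left after step $T$ is context $0$ exactly when $u$ was played.

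Consequently, for any sequence other than $u$, the death time of a uniformly chosen lock context that passed the gate is uniform on $\{1,\dots,T+1\}$. Playing $u$ only replaces death at step $T+1$ by survival. Let $\pi(u)$ be the probability that $\pi$ plays $u$ along the alive path. The regret of $\pi$ is

$$\frac{\gamma}{2(T+1)}\big(1-\pi(u)\big).\tag{14}$$

Define a reference model by replacing the lock contexts with one context of weight $1/2$. This context passes the gate with probability $\gamma$ and then dies at a uniform step in $\{1,\dots,T+1\}$. The reference model does not depend on $u$.

**3. Information in one draw.** Condition on the learner's seed and on all earlier draws. Let $\mathsf B$, $\mathsf L_u$ and $\mathsf L_0$ be the laws of the next draw's record under, respectively, the background, the uniform mixture of lock contexts, and their replacement. The true and reference laws are

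$$\mathsf P_u=(\mathsf B+\mathsf L_u)/2,\qquad\mathsf P_0=(\mathsf B+\mathsf L_0)/2.$$

Consider a record in which $r$ episodes pass the gate. The learner's choices, including when to stop, are the same function of the record under each law. At such a record, both $\mathsf L_u/\mathsf B$ and $\mathsf L_0/\mathsf B$ lie between zero and

$$(1-g)^{-k}\big((T+2)\gamma/g\big)^r\le2\alpha^r.$$

Let $E_u$ be the event that some episode of the draw plays all of $u$ while alive. By Step 2, $\mathsf L_u=\mathsf L_0$ at records with $r=0$, and at records with $r=1$ outside $E_u$. Using $\mathsf P_u\ge\mathsf B/2$ and $\mathsf B\le2\mathsf P_0$, we obtain

$$\mathrm{KL}(\mathsf P_0\|\mathsf P_u)\le\sum\frac{(\mathsf P_0-\mathsf P_u)^2}{\mathsf P_u}\le\frac12\sum\frac{(\mathsf L_0-\mathsf L_u)^2}{\mathsf B}\le4\alpha^4\,\mathsf P_0(r\ge2)+4\alpha^2\,\mathsf P_0(E_u).\tag{15}$$

**4. Summing over draws.** Let $\mathbb P_0,\mathbb P_u$ be the laws of the whole interaction. Under $\mathbb P_0$, each episode passes the gate with conditional probability at most $g$. The expected number of passes is therefore at most $gN$, and the expected number of draws with $r\ge2$ is at most $\min(n,gN)$. Each pass plays at most one full sequence.

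The chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb P_u)$ takes expectations under $\mathbb P_0$, which does not depend on $u$. Averaging (15) over uniform $u$ gives

$$\operatorname{avg}_u\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le4\alpha^4\min(n,gN)\,\mathbf 1\{k\ge2\}+4\alpha^2A^{-T}gN.$$

Choose $\alpha=\frac14\min(n,N/k)^{-1/4}$ if $k\ge2$, and $\alpha=\frac14$ if $k=1$. Since $A^{-T}\le1/(2N)$, the right side is at most $1/64+1/16<1/8$. Pinsker's and Jensen's inequalities give

$$\operatorname{avg}_u\mathbb E_u\hat\pi(u)\le\operatorname{avg}_u\mathbb E_0\hat\pi(u)+\tfrac14=A^{-T}+\tfrac14\le\tfrac12.$$

By (14), some $u$ has expected regret at least

$$\frac{\gamma}{4(T+1)}=\frac{\alpha}{8k(T+1)(T+2)}.$$

For $k=1$, this is at least $1/(c\log_2^2N)$. For $k\ge2$, it is at least

$$\frac{\max\{k^{-1}n^{-1/4},\ k^{-3/4}N^{-1/4}\}}{c\log_2^2N}.$$

Combining this with Step 1 completes the proof. ∎
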